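# The Tree of Blobs under the Coalescent: A Short Proof of Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allman, Baños, Mitchell and Rhodes showed that, under the Network Multispecies Coalescent with generic numerical parameters, the distribution of gene quartet topologies determines the reduced unrooted tree of blobs of a rooted binary species network. We give a short proof that uses no induction, induced subnetworks, or inference rules. The splits of the tree are characterized by equalities between quartet probabilities, and the one combinatorial lemma required follows from Menger's theorem. The proof also shows that only the hybridization parameters need be generic: edge lengths may take any fixed values that are positive on tree edges and non-negative on hybrid edges.

## 1 Introduction

When species have exchanged genetic material, their history is described by a network. Gene trees may then disagree both because of this exchange and because of incomplete lineage sorting. The Network Multispecies Coalescent (NMSC) [13, 18] models the two effects together, and any attempt at inference under it raises the question of which network features the gene tree distribution determines.

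For level-1 networks, much of the topology is determined by the probabilities of gene quartets [5, 16]. For more complex networks a natural first target is the *tree of blobs* [11], which records only the cut edges. Allman, Baños, Mitchell and Rhodes [1] proved that for every rooted binary network with generic numerical parameters, the reduced unrooted form of this tree is identifiable from gene quartet probabilities. Their theorem underlies the inference method TINNiK [2].

The proof in [1] has two stages. The first treats 4-taxon networks, by repeatedly removing hybrid edges and analyzing a minimal network that still has a blob separating all four taxa. The second passes to larger networks, through an inference rule whose completeness is shown by induction on the number of taxa.

Later work offers alternatives for both stages. The combinatorial core of the first is that a binary 4-taxon network with such a blob displays at least two quartets [4, Lemma 1], [14, Lemma 5.1]. The second can be replaced by a theorem of Huber, van Iersel, Jones, Moulton and Veenema-Nipius [12, Theorem 5.1], refined by Frohn et al. [10, Lemma 1]. It states that a split $A|B$ of a binary network comes from a cut edge exactly when the same is true in every induced subnetwork on two taxa from $A$ and two from $B$. This gives the shortest earlier route we know. It still needs one structural theorem for 4-taxon networks, and another relating a network to its induced subnetworks.

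In this work we replace both structural theorems by one direct argument on the full network. Given a split $A|B$, take a lowest node $v$ with descendants in both $A$ and $B$. Unless a cut edge induces $A|B$, Menger's theorem gives paths from $v$ to $A$ and $B$ that are disjoint from paths from the root to $A$ and $B$. Forcing four lineages along these paths makes two quartet probabilities differ, while a cut edge would make them equal. Their difference is a polynomial in the hybridization parameters, so it is generically nonzero.

Several ingredients come from earlier work. Testing one split at a time through its quartets follows [12] and, for trees, [7]. The exchangeability argument for a cut edge, and the device of evaluating at hybridization parameters 0 and 1, are used in [1]. Our contribution is the direct proof of Lemma 2, and the resulting one-stage proof of identifiability. Apart from basic properties of the model, we rely on three standard results, each stated below: Menger's theorem, the determination of a tree by its splits, and the quartet probabilities on a species tree.

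Section 2 fixes definitions. Section 3 proves the combinatorial lemma, and Section 4 applies it to quartet probabilities. Section 5 deduces the identifiability theorem.

## 2 Networks and models

### 2.1 Phylogenetic networks

Our setting is that of [1]. Throughout, $X$ is a finite set of at least four taxa, since on fewer taxa there is only one unrooted tree.

**Definition 1.** A *rooted binary phylogenetic network* $\mathcal N^+$ on $X$ is a finite connected directed acyclic graph, with parallel edges allowed, whose nodes are:

1. a single *root* $r$, of in-degree 0 and out-degree 2;
2. *leaves*, of in-degree 1 and out-degree 0, identified with the elements of $X$;
3. *tree nodes*, of in-degree 1 and out-degree 2;
4. *hybrid nodes*, of in-degree 2 and out-degree 1.

Edges entering hybrid nodes are *hybrid edges*, and all others are *tree edges*.

A node $u$ is *above* $w$, and $w$ is *below* $u$, if a directed path, possibly of length 0, leads from $u$ to $w$. Every node is below $r$ and above some taxon.

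The *numerical parameters* are of two kinds. Each edge $e$ has a *length* $\ell_e$, which is positive for tree edges and non-negative for hybrid edges. If there are $h$ hybrid nodes, the *hybridization parameters* $\gamma=(\gamma_1,\dots,\gamma_h)\in(0,1)^h$ assign probabilities $\gamma_i$ and $1-\gamma_i$ to the two edges entering the $i$th hybrid node. A statement holds for *generic* parameters if it holds outside a set of Lebesgue measure zero.

**Definition 2.** A *switching* of $\mathcal N^+$ is a subgraph obtained by deleting one of the two edges entering each hybrid node.

A switching $S$ is a spanning tree rooted at $r$, some of whose branches may lead to no taxon. It corresponds to the point $\gamma_S\in\{0,1\}^h$ that gives probability 1 to each retained hybrid edge.

### 2.2 Blobs and splits

A *cut edge* is an edge whose removal disconnects the underlying undirected graph. The *blobs* are the components left when all cut edges are removed. The *lowest stable ancestor* (LSA) is the lowest node lying on all directed paths from $r$ to $X$.

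**Definition 3.** The *reduced unrooted tree of blobs* of $\mathcal N^+$ is formed by deleting everything strictly above the LSA, forgetting edge directions, contracting each blob to a node, and suppressing all nodes of degree 2. As in [1], it is denoted $T_{rd}(\mathcal N^-)$.

**Definition 4.** A *split* $A|B$ is a partition of $X$ into two nonempty sets. It is a *cut split* of a network or tree if removing some cut edge leaves $A$ in one component and $B$ in the other.

By the Splits-Equivalence Theorem [8], [15, Theorem 3.1.4], a tree with leaf set $X$ and no nodes of degree 2 is determined by its cut splits. The following routine observation therefore lets us work entirely with $\mathcal N^+$.

**Lemma 1.** *The tree $T_{rd}(\mathcal N^-)$ has leaf set $X$, and has the same cut splits as $\mathcal N^+$.*

*Proof.* Every edge lies on a directed path from $r$ to a taxon, and hence lies above or below the LSA. By acyclicity these two parts of the network share only the LSA, and the lower part contains all the taxa. Deleting the upper part thus preserves the cut splits. So does forgetting directions, contracting non-cut edges, or suppressing nodes of degree 2.

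Each taxon remains a leaf, since its incident edge is a cut edge. No other leaf arises, because every cut edge of the lower part has taxa on both sides. Indeed, the side away from the LSA contains a taxon, and if it contained all of them, the child node of the edge would be a stable ancestor lower than the LSA. ∎

### 2.3 The coalescent model and concordance factors

Under the NMSC, one lineage from each taxon is traced toward the root. Any two lineages in the same edge coalesce at rate 1. Lineages reaching a hybrid node choose parent edges independently, with the probabilities given by $\gamma$. Those reaching $r$ enter a final population of infinite duration.

**Definition 5.** For distinct taxa $a,b,c,d$, the *concordance factor* $CF_{ab|cd}$ is the probability that the unrooted gene tree, restricted to these taxa, is the quartet $ab|cd$.

The concordance factors make up the distribution of gene quartet topologies. Each can be computed by tracing only the four lineages concerned. We use two standard facts about them.

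First, each concordance factor is a polynomial in the $\gamma_i$ and the $\exp(-\ell_e)$; see [9, 18]. It is a finite sum over the possible routes and coalescences of the four lineages. Each term is a product of constants, factors $\gamma_i$ or $1-\gamma_i$, and coalescent transition probabilities on edges, which are polynomials in $\exp(-\ell_e)$ [17]. This sum remains valid for $\gamma\in[0,1]^h$. At $\gamma_S$ all lineages stay in the switching $S$, so the polynomial gives the concordance factor on that tree.

Second, suppose that in a species tree the path from $a$ to $b$ and the path from $c$ to $d$ are disjoint, and are joined by a path of length $t$. Then, by [3],

$$CF_{ab|cd}=1-\tfrac23\exp(-t),\qquad CF_{ac|bd}=CF_{ad|bc}=\tfrac13\exp(-t).\tag{1}$$

## 3 Cut splits and displayed quartets

We use the following case of Menger's theorem [6].

> Let $s$ and $z$ be distinct nodes of a finite directed multigraph that has a directed path from $s$ to $z$. If no edge lies on all such paths, then two of them are edge-disjoint.

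The next lemma shows that every split that is not a cut split conflicts with a quartet displayed on some switching.

**Lemma 2.** *Let $\mathcal N^+$ be a rooted binary phylogenetic network on $X$, and let $A|B$ be a split that is not a cut split of $\mathcal N^+$. Then there are taxa $a,a'\in A$ and $b,b'\in B$, a tree edge $f$, and a switching in which $a,b$ are below $f$ while $a',b'$ are not.*

*Proof.* Call a node an *$A$-node* if all taxa below it are in $A$, a *$B$-node* if all are in $B$, and *mixed* otherwise. The root is mixed, so there is a mixed node $v$ with no mixed child. Then $v$ has two children, one an $A$-node and the other a $B$-node. Hence all directed paths from $v$ to $A$ have the same first edge, and their nodes after $v$ are $A$-nodes. The corresponding statement holds for $B$.

*Step 1: No edge lies on every directed path from $\{r,v\}$ to $A$.* Suppose that $e=(u,w)$ does, and let $W$ be the set of nodes below $w$. Since $e$ is on a path from $v$ to $A$, the node $w$ is an $A$-node. Since every taxon in $A$ is reached from $r$ through $e$, it follows that $W\cap X=A$.

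No edge leaves $W$, so a directed path enters $W$ at most once. Any edge entering $W$ lies on a directed path from $r$ to $A$, and that path enters $W$ by $e$. Thus $e$ is the only edge between $W$ and its complement. This makes $A|B$ a cut split, contrary to assumption.

*Step 2: Four paths.* Add a node $s$ with one edge to $v$ and one to $r$, and merge the leaves in $A$ into a single node $z$. By Step 1, no original edge lies on all directed paths from $s$ to $z$. Neither new edge does, since both $v$ and $r$ are above taxa in $A$. Menger's theorem therefore gives edge-disjoint directed paths in $\mathcal N^+$,

$$P_A \text{ from } v \text{ to some } a\in A,\qquad Q_A\text{ from } r \text{ to some } a'\in A.$$

Exchanging the roles of $A$ and $B$ gives edge-disjoint directed paths

$$P_B \text{ from } v \text{ to some } b\in B,\qquad Q_B\text{ from } r \text{ to some } b'\in B.$$

*Step 3: The subgraphs $P=P_A\cup P_B$ and $Q=Q_A\cup Q_B$ share no node.* By symmetry it is enough to show that $Q_A$ avoids $P$.

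- It avoids $v$, since it would have to leave $v$ by the first edge of $P_A$.
- It avoids the other nodes of $P_B$, since these are $B$-nodes.
- It avoids the other nodes of $P_A$. The two paths would enter such a node by different edges, so the node would be hybrid, and both would leave by its only child edge.

In particular $v\ne r$. So $v$ is a tree node, and the edge $f$ entering it is a tree edge.

Now form a switching by retaining an incoming edge in $P$ at each hybrid node of $P$, an incoming edge in $Q$ at each hybrid node of $Q$, and either incoming edge at the other hybrid nodes. By Step 3 these choices do not conflict. In this switching, the upward path from $a$ or $b$ stays in $P$ until it reaches $v$, and then traverses $f$. The upward path from $a'$ or $b'$ stays in $Q$ until it reaches $r$, and so avoids $v$. ∎

For example, consider the network formed by the paths $r\to u_2\to u_1\to u_5$ and $r\to u_3\to u_4\to u_5$, with an edge from each $u_i$ to a taxon $i$. Let $A=\{1,2\}$ and $B=\{3,4,5\}$. The taxa $1,2,3,4$ give no evidence against $A|B$, since both switchings display $12|34$. The proof selects $v=u_1$, with paths from $v$ to taxa 1 and 5, and paths from $r$ to taxa 2 and, say, 3. It thus finds the conflicting quartet $15|23$.

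## 4 Split identifiability from concordance factors

The following property of a split depends only on the distribution of gene quartets.

**Definition 6.** A split $A|B$ is *$CF$-symmetric* if, for all distinct $a,a'\in A$ and all distinct $b,b'\in B$,

$$CF_{ab|a'b'}=CF_{a'b|ab'}.\tag{2}$$

The condition holds vacuously if $A$ or $B$ is a single taxon.

**Proposition 1.** *For all numerical parameters, every cut split of $\mathcal N^+$ is $CF$-symmetric.*

*Proof.* Let $e$ be a cut edge inducing $A|B$. As the roles of $A$ and $B$ in Definition 6 are interchangeable, we may assume that $A$ is on the side of $e$ away from the root. Trace the lineages of $a,a',b,b'$. Those of $a,a'$ must pass through $e$, and cannot meet those of $b,b'$ before leaving it.

If $a,a'$ coalesce before leaving $e$, the gene quartet is $aa'|bb'$, which contributes to neither side of (2). Otherwise they reach the top of $e$ as two separate lineages, and the law of the remaining process is unchanged by exchanging their labels. This exchange swaps the two quartets in (2), so their probabilities agree. ∎

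Lemma 2 supplies a generic converse.

**Theorem 1.** *Let $\mathcal N^+$ be a rooted binary phylogenetic network. There is a polynomial $F$ in the $\gamma_i$ and the $\exp(-\ell_e)$ with the following properties.*

1. *For every fixed choice of edge lengths, positive on tree edges and non-negative on hybrid edges, $F$ is a nonzero polynomial in $\gamma$.*
2. *At all numerical parameters with $F\neq0$, the $CF$-symmetric splits under the NMSC are exactly the cut splits of $\mathcal N^+$.*

*Proof.* For each split $A|B$ that is not a cut split, choose taxa $a,a',b,b'$, a tree edge $f$ and a switching $S$ as in Lemma 2. These choices depend only on the topology of the network. Define the polynomial

$$D_{A|B}=CF_{ab|a'b'}-CF_{a'b|ab'}.$$

In $S$, the edge $f$ separates $a,b$ from $a',b'$. Hence (1) applies with some $t\ge\ell_f>0$, and for any edge lengths

$$D_{A|B}(\gamma_S)=1-\exp(-t)>0.$$

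So $D_{A|B}$ is a nonzero polynomial in $\gamma$.

Let $F$ be the product of the finitely many $D_{A|B}$. Then statement 1 holds. If $F\ne0$, every split that is not a cut split violates an instance of (2). Together with Proposition 1, this gives statement 2. ∎

When $|X|=4$, the three splits into pairs correspond to the three possible equalities between concordance factors. Theorem 1 then says that, generically, exactly one equality holds if the tree of blobs is resolved, and none holds if it is a star. The 4-taxon theorem that forms the first stage of the proof in [1] is thus a special case.

## 5 Main result

We now obtain the main theorem of [1], along with a version for fixed edge lengths.

**Theorem 2.** *Under the NMSC on any rooted binary phylogenetic network $\mathcal N^+$ with generic numerical parameters, the distribution of gene quartet topologies identifies $T_{rd}(\mathcal N^-)$. The same holds for generic hybridization parameters and any fixed edge lengths that are positive on tree edges and non-negative on hybrid edges.*

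*Proof.* Let $F$ be as in Theorem 1. The zero set of a nonzero real polynomial has measure zero, so for any fixed edge lengths, $F\ne0$ for generic $\gamma$. (If there are no hybrid nodes, $F$ never vanishes.) By Fubini's theorem, $F\ne0$ also holds generically in the full parameter space.

When $F\ne0$, Theorem 1 and Lemma 1 show that the $CF$-symmetric splits are exactly the cut splits of $T_{rd}(\mathcal N^-)$. By the Splits-Equivalence Theorem, $T_{rd}(\mathcal N^-)$ is therefore the unique tree with leaf set $X$ and no nodes of degree 2 whose cut splits are the $CF$-symmetric ones. This description refers only to the distribution of gene quartet topologies. ∎

No assumption was made on the level of the network, the form of its blobs, or its structure above the LSA. Since the edge lengths may be fixed in advance, the theorem also applies within non-generic families such as ultrametric networks, or networks whose hybrid edges have length 0.

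Recovering the tree from exact concordance factors does not require testing every split. Let $R$ be the set of quartets $aa'|bb'$ for which (2) holds. Two quartets on the same four taxa lie in $R$ only if all three concordance factors equal $1/3$. This is non-generic, because in any switching two of the four taxa meet at a tree node that is not above the other two, which gives $t>0$ in (1).

Given a set with at most one quartet on each four taxa, the algorithm of Berry and Gascuel [7] finds, in time $O(|X|^4)$, the splits all of whose quartets lie in that set. Its use for trees of blobs is noted in [10]. Applied to $R$, it finds the $CF$-symmetric splits, and so for generic parameters returns $T_{rd}(\mathcal N^-)$. For a finite sample of gene trees the equalities (2) must instead be tested statistically, as in [2].
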